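# Strong Convergence for Mixed Equilibrium and Fixed Point Problems with Degenerate Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a strongly monotone, Lipschitz variational inequality over the common solutions of a monotone mixed equilibrium problem and a demiclosed demicontractive fixed point problem. Yao, Liou and Wu solved it through an auxiliary problem with a kernel $K$. We show that their hypotheses admit only isotropic quadratic kernels in finite dimension. We then give a modified iteration that converges strongly, in any Hilbert space, for every convex supercoercive kernel that is bounded on bounded sets. Neither differentiability nor strict convexity is needed. For varying smooth, strongly convex kernels with condition numbers $\kappa_n>1$ and suitably scaled resolvent parameters, the iteration converges if $\sum\kappa_n^{-1/2}=\infty$. In infinite dimension this condition is necessary for every deterministic method that accesses the equilibrium problem through one auxiliary problem per kernel.

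## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H\neq\{0\}$. Given $\Theta:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, write $\Omega$ for the set of points $p\in C$ solving the mixed equilibrium problem

$$\Theta(p,x)+\varphi(x)-\varphi(p)\ge0,\qquad\forall x\in C.\tag{MEP}$$

For a demicontractive mapping $T$ and a strongly monotone mapping $A$, we seek $x^*\in F:=\operatorname{Fix}(T)\cap\Omega$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\qquad\forall x\in F.\tag{1.1}$$

Resolvent methods for equilibrium problems were developed by Combettes and Hirstoaga [1] and combined with fixed point iterations by Takahashi and Takahashi [2]. Ceng and Yao [3] used a resolvent $S_r$ built from a kernel $K$ and a mapping $\eta$. Here $z=S_rs\in C$ solves

$$\Theta(z,x)+\varphi(x)-\varphi(z)+\frac1r\langle K'(z)-K'(s),\eta(x,z)\rangle\ge0,\qquad\forall x\in C.$$

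Yao, Liou and Wu [4] combined this resolvent with hybrid steepest descent [5, 6]:

$$z_n=S_rx_n,\qquad y_n=z_n-\lambda_nAz_n,\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nTy_n.\tag{YLW}$$

Their Theorem 3.2 gives strong convergence to $x^*$. It assumes that $S_r$ is firmly nonexpansive, that $K$ is $\eta$-strongly convex, and that $K'$ is Lipschitz and weak-to-norm sequentially continuous, with an inequality linking the constants. Lemma 2.3 shows that this leaves only the Euclidean kernel in finite dimension. Example 2.4 shows that (YLW) can converge to the wrong point for a quadratic kernel whose condition number is arbitrarily close to one.

Later work extends the fixed point side to sequences of quasi-nonexpansive mappings [7, 8] and treats vanishing parameters of the ordinary resolvent [9]. For non-Euclidean kernels there are two main approaches.

Bregman methods work entirely in the geometry of $K$. Their strong convergence theorems typically need total convexity and uniform differentiability on bounded sets [10]. Nonsmooth strictly convex kernels have also been used for finite-dimensional minimization [11].

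The second approach is the closest to ours. Following Solodov and Svaiter [12], it corrects the resolvent step by a projection:

$$z_n=S_{r_n}x_n,\qquad x_{n+1}=P_{H_n}x_n,\qquad H_n=\{p:\langle K_n'(x_n)-K_n'(z_n),p-z_n\rangle\le0\}.\tag{PC}$$

Giselsson [13] and Bùi and Combettes [14] developed it for varying kernels, which need not be gradients, and [14] includes a strongly convergent variant. These analyses need a short projection step to imply that $x_n$ is nearly a solution. Uniform strong monotonicity and Lipschitz continuity of the $K_n'$ guarantee this.

**Questions**

1. Can (1.1) be solved with a kernel that is neither smooth nor strictly convex?
2. If the kernels vary, how fast may their condition numbers grow?

We answer both with one algorithm. Like (YLW), it uses one auxiliary problem and one evaluation each of $A$ and $T$ per step. Under the standing assumptions of Section 2 we prove the following.

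- For arbitrary continuous convex kernels whose auxiliary problems are solvable, the iterates converge strongly whenever a series computed during the run diverges (Theorem 3.2).
- For constant $r$, this happens for every supercoercive convex kernel that is bounded on bounded sets (Corollary 3.3).
- For smooth, strongly convex kernels with condition numbers $\kappa_n$ and suitably scaled $r_n$, it happens if $\sum\kappa_n^{-1/2}=\infty$ (Corollary 3.5). If all $\kappa_n>1$ and $\dim H=\infty$, no deterministic method using one auxiliary problem per kernel can do with a weaker condition (Theorem 3.6).

To our knowledge these results are new, but several ingredients are borrowed. The multiplier in the auxiliary problem and the primal-dual direction come from the projective splitting of Eckstein and Svaiter [15]. The two step-size scales come from iterative regularization, as in Bruck [16]. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [17].

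## 2. Preliminaries

The following assumptions are in force.

- **(H1)** $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$ for $x,y\in C$.
- **(H2)** $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$ for $x,y,z\in C$.
- **(H3)** The functions $\varphi$ and $\Theta(x,\cdot)$, $x\in C$, are convex and lower semicontinuous.
- **(H4)** $T:H\to H$ is $k$-demicontractive for some $k\in[0,1)$:
$$\langle x-Tx,x-p\rangle\ge\frac{1-k}2\|x-Tx\|^2,\qquad x\in H,\ p\in\operatorname{Fix}(T).\tag{2.1}$$
It is also demiclosed: $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.
- **(H5)** $A:H\to H$ is Lipschitz and $\delta$-strongly monotone, and $F\ne\emptyset$.

The set $\operatorname{Fix}(T)$ is closed and convex, since it consists exactly of the points $p$ that satisfy the inequality in (2.1) for every $x$. A function $K$ is *supercoercive* if $K(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

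For $z\in C$ put
$$Mz=\{v\in H:\ \Theta(z,x)+\varphi(x)-\varphi(z)\ge\langle v,x-z\rangle\ \ \forall x\in C\},$$
and put $Mz=\emptyset$ for $z\notin C$. The first lemma collects standard facts.

**Lemma 2.1.** *The operator $M$ is maximal monotone, and*
$$\Omega=M^{-1}0=\{x\in H:\langle q,x-p\rangle\le0\ \ \forall(p,q)\in\operatorname{gra}M\}.\tag{2.2}$$
*If $K:H\to\mathbb R$ is continuous, convex and supercoercive, then $rM+\partial K$ is surjective for every $r>0$.*

*Proof.* Monotonicity follows from (H1). The bifunction $f(x,y)=\Theta(x,y)+\varphi(y)-\varphi(x)$ satisfies (H1) and (H2), and is convex and lower semicontinuous in $y$. For such a bifunction and any $s\in H$, there is $z\in C$ with $f(z,x)+\langle z-s,x-z\rangle\ge0$ for all $x\in C$ [1, Lemma 2.12]. Thus $I+M$ is onto, and $M$ is maximal by Minty's theorem. This gives (2.2).

Since $\partial K$ has full domain, $rM+\partial K$ is maximal monotone. Fix $p\in\Omega$. If $g\in rMz+\partial K(z)$, then $K(z)-K(p)\le\langle g,z-p\rangle$. Hence $(rM+\partial K)^{-1}$ is bounded on bounded sets. A maximal monotone operator with this property is surjective [18, Chapter 21]. ∎

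In particular $F$ is closed and convex, so (1.1) has a unique solution $x^*$. The next lemma provides an approximate Lagrange multiplier for (1.1) without a constraint qualification.

**Lemma 2.2.** *Let $\rho>0$ and $R\ge\|x^*\|$. There are $N\ge0$ and a function*
$$\ell(x)=\sum_{i=1}^mt_i\langle q_i,x-p_i\rangle,\qquad t_i\ge0,\quad(p_i,q_i)\in\operatorname{gra}M,\tag{2.3}$$
*such that $\Phi(x):=\langle Ax^*,x-x^*\rangle+\ell(x)$ satisfies*
$$\Phi(x)\ge-\rho-N\|x-Tx\|^2\qquad\text{whenever }\|x\|\le R.\tag{2.4}$$

*Proof.* The functions (2.3) form a convex cone $\mathcal L$. The set $D=\{x\in\operatorname{Fix}(T):\|x\|\le R\}$ is nonempty, convex and weakly compact. By (2.2), $\sup_{\ell\in\mathcal L}\ell(x)$ is $0$ on $\Omega$ and $+\infty$ elsewhere. So (1.1) gives
$$\min_{x\in D}\ \sup_{\ell\in\mathcal L}\ \big[\langle Ax^*,x-x^*\rangle+\ell(x)\big]=0.$$
The bracket is affine in $\ell$, and affine and weakly continuous in $x$. Fan's minimax theorem [19] therefore allows the minimum and supremum to be exchanged. Choose $\ell$ with $\Phi\ge-\rho/2$ on $D$.

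If no $N$ works, there are points $w_j$ with $\|w_j\|\le R$ and $\Phi(w_j)<-\rho-j\|w_j-Tw_j\|^2$. Since $\Phi$ is bounded on the ball, $w_j-Tw_j\to0$. By demiclosedness, a weak cluster point $w$ lies in $D$. But $\Phi(w)\le-\rho$, a contradiction. ∎

We next identify the kernels admitted in [4]. All hypotheses of the following lemma are among those of [4, Theorem 3.2].

**Lemma 2.3.** *Let $\eta:H\times H\to H$ be affine in its first variable, with $\eta(x,y)=-\eta(y,x)$ and $\|\eta(x,y)\|\le L_\eta\|x-y\|$. Let $K:H\to\mathbb R$ be differentiable, with*
$$K(y)-K(x)-\langle K'(x),\eta(y,x)\rangle\ge\frac\sigma2\|x-y\|^2.\tag{2.5}$$
*Suppose that $K'$ is $\nu$-Lipschitz and $\sigma\ge L_\eta\nu>0$. Then $\eta(x,y)=x-y$, and $K-\frac\sigma2\|\cdot\|^2$ is affine. If $K'$ is also weak-to-norm sequentially continuous, then $\dim H<\infty$.*

*Proof.* Write $\eta(x,y)=L_y(x-y)$, where $L_y$ is linear and $\|L_y\|\le L_\eta$. By antisymmetry, $y\mapsto L_yh=\eta(h,y)-\eta(0,y)$ is affine. It is bounded, hence constant, so $L_y=L$ for all $y$.

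Put $y=x+th$ in (2.5) and let $t\to0$ from both sides. This gives $\langle K'(x),h\rangle=\langle K'(x),Lh\rangle$. Thus $K$ is $\sigma$-strongly convex, so $K'$ is onto, and therefore $L=I$.

Now $L_\eta\ge1$, so $\nu\le\sigma$ and
$$\|K'(x)-K'(y)-\sigma(x-y)\|^2\le(\nu^2-2\sigma^2+\sigma^2)\|x-y\|^2\le0.$$
Hence $K'-\sigma I$ is constant. Testing on an orthonormal sequence gives the last assertion. ∎

**Example 2.4.** Let $C=H=\mathbb R^2$, $\eta(x,y)=x-y$ and $K(x)=\frac12\langle Bx,x\rangle$, where $B$ is symmetric, positive definite and not a multiple of $I$. Choose $a\neq0$ that is not an eigenvector of $B$, and put $b=B^{-1}a$. Take
$$\Theta=0,\qquad\varphi=|\langle a,\cdot\rangle|,\qquad T=I,\qquad Ax=x-b.$$
Then $x^*=P_{a^\perp}b\ne0$. However, $S_r(tb)=0$ for $0\le t\le r$. If $x_0=0$, $0\le\lambda_n\le r$ and $\lambda_n\to0$, then (YLW) gives $x_{n+1}=\lambda_nb\to0$. To admit other kernels, one must therefore change the iteration.

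## 3. Main Results

Let $K_n:H\to\mathbb R$ be continuous convex functions, and let $r_n>0$. Besides $x_n$, the algorithm carries a center $s_n$ and a multiplier $u_n$ for the auxiliary problem.

**Algorithm 3.1.** Choose $x_0,s_0,u_0\in H$. At step $n$, take $a_n\in\partial K_n(s_n)$ and find any $z_n\in C$ and $b_n\in\partial K_n(z_n)$ with
$$\Theta(z_n,x)+\varphi(x)-\varphi(z_n)+\Big\langle\frac{b_n-a_n}{r_n}-u_n,\ x-z_n\Big\rangle\ge0,\qquad\forall x\in C.\tag{3.1}$$
Compute
$$d_n=s_n-z_n,\qquad\xi_n=\frac{a_n-b_n}{r_n},\qquad\omega_n=\frac{1+\langle\xi_n,d_n\rangle}{1+\|\xi_n\|^2+\|d_n\|^2}.$$
Choose $\varepsilon_n,\gamma_n,\lambda_n$, possibly depending on the run so far, such that $\{\varepsilon_n\}$ is nonincreasing and
$$0<\varepsilon_n\le1,\qquad0\le\gamma_n\le\tfrac12\omega_n\varepsilon_n^2,\qquad\lambda_n=\varepsilon_n\gamma_n.\tag{3.2}$$
Then set
$$\begin{aligned}
s_{n+1}&=s_n-\gamma_n(u_n+\xi_n+s_n-x_n),\\
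u_{n+1}&=(1-\lambda_n)u_n+\gamma_nd_n,\\
y_n&=x_n-\gamma_n(x_n-s_n)-\lambda_nAx_n,\\
x_{n+1}&=(1-\alpha_n)y_n+\alpha_nTy_n.
\end{aligned}\tag{3.3}$$
The *standard steps* are
$$\varepsilon_n=(1+\omega_0+\dots+\omega_n)^{-1/3},\qquad\gamma_n=\tfrac12\omega_n\varepsilon_n^2.$$

Problem (3.1) is the auxiliary problem of [4], with $K'(s)$ replaced by $a_n+r_nu_n$. It amounts to the inclusion $a_n+r_nu_n\in r_nMz_n+\partial K_n(z_n)$. By Lemma 2.1, it is solvable whenever $K_n$ is supercoercive. Monotonicity of $\partial K_n$ gives
$$\Delta_n:=\langle\xi_n,d_n\rangle\ge0,\tag{3.4}$$
and hence $0<\omega_n\le1$.

**Theorem 3.2.** *Assume (H1)–(H5), and let $\alpha_n\in[\tau,1-k-\tau]$ for some $\tau>0$. Consider any run of Algorithm 3.1 in which all problems (3.1) are solvable.*

1. *If $\omega_n\varepsilon_n\to0$, then $\{x_n\}$, $\{y_n\}$, $\{s_n\}$ and $\{u_n\}$ are bounded.*
2. *If $\varepsilon_n\to0$ and $\sum\lambda_n=\infty$, then $x_n$, $y_n$ and $s_n$ converge strongly to the solution $x^*$ of (1.1), and $u_n\to0$.*
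3. *With the standard steps, the conclusion of (1) always holds, and that of (2) holds whenever $\sum\omega_n=\infty$.*

*Proof.* We first derive a one-step estimate. Put
$$v_n=u_n+\xi_n,\qquad E_n=\|x_n-x^*\|^2+\|s_n-x^*\|^2+\|u_n\|^2.$$
By (3.1), $v_n\in Mz_n$. Since $0\in Mx^*$,
$$\langle v_n,z_n-x^*\rangle\ge0.\tag{3.5}$$
Inequality (2.1) and $\alpha_n(1-k-\alpha_n)\ge\tau^2$ give
$$\|x_{n+1}-x^*\|^2\le\|y_n-x^*\|^2-\tau^2\|y_n-Ty_n\|^2.$$
Expand $\|y_n-x^*\|^2$, $\|s_{n+1}-x^*\|^2$ and $\|u_{n+1}\|^2$ by (3.3), and use the identity
$$\langle v_n,s_n-x^*\rangle-\langle u_n,d_n\rangle=\langle v_n,z_n-x^*\rangle+\Delta_n.$$
The result is
$$\begin{aligned}
E_{n+1}\le E_n&-2\gamma_n\big(\langle v_n,z_n-x^*\rangle+\Delta_n+\|x_n-s_n\|^2\big)\\
&-2\lambda_n\big(\langle Ax_n,x_n-x^*\rangle+\|u_n\|^2\big)-\tau^2\|y_n-Ty_n\|^2+\gamma_n^2G_n,
\end{aligned}\tag{3.6}$$
where
$$G_n=\|x_n-s_n+\varepsilon_nAx_n\|^2+\|\xi_n+u_n+s_n-x_n\|^2+\|d_n-\varepsilon_nu_n\|^2.$$
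Since $A$ is Lipschitz, $G_n\le2(\|\xi_n\|^2+\|d_n\|^2)+C_0(1+E_n)$, with $C_0$ depending only on $A$ and $x^*$. By (3.2) and the definition of $\omega_n$,
$$2\gamma_n^2(\|\xi_n\|^2+\|d_n\|^2)\le\gamma_n\varepsilon_n^2(1+\Delta_n)\le\lambda_n\varepsilon_n+\gamma_n\Delta_n,
\qquad\gamma_n^2\le\lambda_n\omega_n\varepsilon_n.$$

Let $c=\min\{1/2,\,2\delta/3\}$. We have $\lambda_n\le\gamma_n$ and $E_n\le3\|x_n-x^*\|^2+2\|x_n-s_n\|^2+\|u_n\|^2$. Therefore
$$\gamma_n\|x_n-s_n\|^2+2\lambda_n\big(\delta\|x_n-x^*\|^2+\|u_n\|^2\big)\ge c\lambda_nE_n.$$
Insert these bounds in (3.6), and use (3.4) and the strong monotonicity of $A$:
$$\begin{aligned}
E_{n+1}\le{}&(1-c\lambda_n)E_n-2\gamma_n\langle v_n,z_n-x^*\rangle-2\lambda_n\langle Ax^*,x_n-x^*\rangle\\
&-\gamma_n\|x_n-s_n\|^2-\tau^2\|y_n-Ty_n\|^2+\lambda_n\varepsilon_n+C_0\lambda_n\omega_n\varepsilon_n(1+E_n).
\end{aligned}\tag{3.7}$$

*Proof of (1).* For large $n$ we have $C_0\omega_n\varepsilon_n\le c/4$. Moreover,
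$$2|\langle Ax^*,x_n-x^*\rangle|\le\frac c4E_n+\frac4c\|Ax^*\|^2.$$
So (3.5) and (3.7) give, for some constant $C_1$ and all large $n$,
$$E_{n+1}\le(1-c\lambda_n/2)E_n+C_1\lambda_n\le\max\{E_n,\,2C_1/c\}.$$
Thus $\{E_n\}$ is bounded, and so is $\{y_n\}$ by (3.3).

*Proof of (2).* Part (1) applies. Since $\gamma_n,\lambda_n\to0$, we also have $y_n-x_n\to0$. Fix $\rho>0$, and apply Lemma 2.2 with a radius $R\ge\|x^*\|$ that bounds $\{y_n\}$. Put
$$\bar p=\sum_it_i(p_i-x^*),\qquad\bar q=\sum_it_iq_i.$$
Note that $\bar q$ is the gradient of $\ell$.

For large $n$ we have $\varepsilon_n\sum_it_i\le1$. By (3.5) and the monotonicity of $M$,
$$\begin{aligned}
\langle v_n,z_n-x^*\rangle
&\ge\varepsilon_n\sum_it_i\big(\langle v_n,z_n-p_i\rangle+\langle v_n,p_i-x^*\rangle\big)\\
&\ge\varepsilon_n\big(\ell(z_n)+\langle\bar p,v_n\rangle\big)\\
&=\varepsilon_n\big(\ell(x_n)+\langle\bar q,s_n-x_n\rangle+\langle\bar p,v_n\rangle-\langle\bar q,d_n\rangle\big).
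\end{aligned}\tag{3.8}$$

We do not know that $v_n$ and $d_n$ are small, or even bounded. However, the terms containing them telescope. Define
$$J_n=\bar J-\langle\bar p,s_n\rangle-\langle\bar q,u_n\rangle,$$
where the constant $\bar J$ makes this bounded sequence nonnegative. By (3.3),
$$\gamma_n\big(\langle\bar p,v_n\rangle-\langle\bar q,d_n\rangle\big)=J_{n+1}-J_n-\gamma_n\langle\bar p,s_n-x_n\rangle-\lambda_n\langle\bar q,u_n\rangle.\tag{3.9}$$
Substitute (3.8) and (3.9) in (3.7). Writing $o(1)$ for null sequences, with $\rho$ fixed, we obtain
$$\begin{aligned}
E_{n+1}\le{}&(1-c\lambda_n)E_n+2\varepsilon_n(J_n-J_{n+1})+\lambda_n\,o(1)\\
&+\big[2\lambda_n\langle\bar p-\bar q,s_n-x_n\rangle-\gamma_n\|s_n-x_n\|^2\big]\\
&+\big[-2\lambda_n\Phi(x_n)-\tau^2\|y_n-Ty_n\|^2\big].
\end{aligned}$$
Since $\lambda_n=\varepsilon_n\gamma_n$, the first bracket is at most $\lambda_n\varepsilon_n\|\bar p-\bar q\|^2$. For the second, note that $\Phi(x_n)-\Phi(y_n)\to0$ and that $2N\lambda_n\le\tau^2$ eventually. By (2.4), that bracket is at most $\lambda_n(2\rho+o(1))$.

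Set $\widetilde E_n=E_n+2\varepsilon_nJ_n\ge E_n$. Using $\varepsilon_{n+1}\le\varepsilon_n$, $J_{n+1}\ge0$ and $\varepsilon_nJ_n\to0$, we get
$$\widetilde E_{n+1}\le(1-c\lambda_n)\widetilde E_n+3\rho\lambda_n$$
for all large $n$. As $\sum\lambda_n=\infty$, it follows that $\limsup E_n\le3\rho/c$. The number $\rho$ was arbitrary, so $E_n\to0$. This proves (2).

*Proof of (3).* Put $W_n=1+\omega_0+\dots+\omega_n$. If $\{W_n\}$ is bounded, then $\omega_n\to0$. Otherwise $\varepsilon_n\to0$. In both cases (1) applies. In the second case, $\sum\lambda_n=\frac12\sum\omega_n/W_n=\infty$ by the Abel–Dini theorem, so (2) applies. ∎

The kernels entered this proof only through (3.4). The theorem therefore remains true with arbitrary monotone operators in place of the $\partial K_n$. We now answer Question 1.

**Corollary 3.3.** *Assume (H1)–(H5) and $\alpha_n\in[\tau,1-k-\tau]$ with $\tau>0$. Let the convex functions $K_n$ satisfy*
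$$\sup_n\sup_{\|x\|\le R}|K_n(x)|<\infty\quad\forall R>0,\qquad\lim_{\|x\|\to\infty}\inf_n\frac{K_n(x)}{\|x\|}=\infty.\tag{3.10}$$
*Let $\{r_n\}$ be bounded, and assume one of the following:*

- *(a) $\sum r_n^2=\infty$, as is the case for constant $r_n$;*
- *(b) $\sum r_n=\infty$, and the $K_n$ have gradients with a common Lipschitz constant $\nu$.*

*Then Algorithm 3.1 with the standard steps is well defined, and $x_n,y_n,s_n\to x^*$ strongly. If, in addition, all $K_n$ are $\sigma$-strongly convex for one $\sigma>0$, then $z_n\to x^*$ strongly.*

*Proof.* By (3.10), the $K_n$ are uniformly Lipschitz on bounded sets, and their subgradients are uniformly bounded there. Lemma 2.1 gives solvability of (3.1). By Theorem 3.2(3), $\{s_n\}$ and $\{u_n\}$ are bounded, hence so is $\{a_n\}$. From (3.5),
$$K_n(z_n)-K_n(x^*)\le\langle b_n,z_n-x^*\rangle\le\langle a_n+r_nu_n,z_n-x^*\rangle.\tag{3.11}$$
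By (3.10), $\{z_n\}$ is bounded. So are $\{b_n\}$, $\{d_n\}$ and $\{r_n\xi_n\}$.

It follows that $\omega_n\ge c_1r_n^2$ for some $c_1>0$, which settles case (a). In case (b), the Baillon–Haddad theorem [18, Chapter 18] says that $K_n'$ is $1/\nu$-cocoercive. Hence $\|\xi_n\|^2\le\nu\Delta_n/r_n$, and $\omega_n\ge c_2r_n$ for some $c_2>0$. In both cases $\sum\omega_n=\infty$, and Theorem 3.2(3) applies.

Under strong convexity, we may add $\frac\sigma2\|z_n-x^*\|^2$ to the leftmost term of (3.11). Since $\langle a_n,z_n-s_n\rangle\le K_n(z_n)-K_n(s_n)$, we obtain
$$\frac\sigma2\|z_n-x^*\|^2\le K_n(x^*)-K_n(s_n)+\langle a_n,s_n-x^*\rangle+r_n\langle u_n,z_n-x^*\rangle\to0.\qquad∎$$

**Remark 3.4.** By Lemma 2.3, Corollary 3.3 covers every kernel of [4, Theorem 3.2], with convergence of all three sequences considered there. It also covers $K(x)=\max\{\|x\|^2,1\}$, which is nondifferentiable and constant on a ball. No nonexpansiveness of the resolvent is assumed.

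The freedom in the step sizes of [4] is retained. Let $\mu_n\in[0,\frac12]$, $\mu_n\to0$ and $\sum\mu_n=\infty$. The choice
$$\varepsilon_n=\Big(2\sup_{m\ge n}\mu_m\Big)^{1/3},\qquad\lambda_n=\omega_n\mu_n,\qquad\gamma_n=\lambda_n/\varepsilon_n$$
satisfies (3.2). Under (3.10) with constant $r_n$, Theorem 3.2(1) and the proof above give $\inf\omega_n>0$. Hence Theorem 3.2(2) applies.

We turn to Question 2. Here (3.10) is not assumed, and successive kernels need not be related.

**Corollary 3.5.** *Assume (H1)–(H5) and $\alpha_n\in[\tau,1-k-\tau]$ with $\tau>0$. Let $K_n$ be $\sigma_n$-strongly convex with $\nu_n$-Lipschitz gradient. Put $\kappa_n=\nu_n/\sigma_n$ and $r_n=\sqrt{\sigma_n\nu_n}$. If*
$$\sum_{n=0}^\infty\kappa_n^{-1/2}=\infty,\tag{3.12}$$
*then Algorithm 3.1 with the standard steps is well defined, and $x_n,y_n,s_n\to x^*$ strongly.*

*Proof.* Each $K_n$ is supercoercive, so (3.1) is solvable. Strong convexity and cocoercivity give
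$$\Delta_n\ge\frac{\sigma_n}{r_n}\|d_n\|^2=\frac{\|d_n\|^2}{\sqrt{\kappa_n}},\qquad
\Delta_n\ge\frac{r_n}{\nu_n}\|\xi_n\|^2=\frac{\|\xi_n\|^2}{\sqrt{\kappa_n}}.$$
Thus $\omega_n\ge(1+\Delta_n)/(1+2\sqrt{\kappa_n}\,\Delta_n)\ge1/(2\sqrt{\kappa_n})$. Apply Theorem 3.2(3). ∎

To show that (3.12) is optimal, we allow a wide class of competitors. A *deterministic method* knows $A$, $T$ and all the kernels in advance. It learns about the equilibrium problem, including $C$, only through (3.1). At step $n$ it chooses $s_n,u_n\in H$ and $r_n>0$ as arbitrary functions of the previous answers. It receives the solution $z_n$ for the kernel $K_n$, and outputs an arbitrary function $x_{n+1}$ of $z_0,\dots,z_n$. The algorithm of Corollary 3.5 is such a method, as are (YLW) and (PC).

**Theorem 3.6.** *Let $\dim H=\infty$, and let $\kappa_n>1$ satisfy $\sum\kappa_n^{-1/2}<\infty$. Take $\Theta=0$, $\varphi=0$, $T=I$ and $Ax=x-e_0$, where $\|e_0\|=1$. There are quadratic kernels $K_n$ with condition numbers $\kappa_n$ that have the following property. For every deterministic method there is a closed subspace $C$ for which the outputs do not converge to $x^*$, even weakly, and*
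$$\limsup_{n\to\infty}\|x_n-x^*\|\ge\frac\Pi2,\qquad\Pi:=\prod_{n=0}^\infty\frac{\sqrt{\kappa_n}-1}{\sqrt{\kappa_n}+1}>0.$$

*Proof.* Split $H=H_+\oplus H_-$ orthogonally, with both parts infinite-dimensional. Put $\theta_n=\kappa_n^{1/4}$. Let $B_n$ act as multiplication by $\theta_n^2$ on $H_+$ and by $\theta_n^{-2}$ on $H_-$, and set $K_n(x)=\frac12\langle B_nx,x\rangle$.

When $C$ is a closed subspace, $x^*=P_Ce_0$. The unique solution of (3.1) is then characterized by
$$z_n\in C,\qquad g_n-B_nz_n\perp C,\qquad\text{where }g_n=B_ns_n+r_nu_n.\tag{3.13}$$

We choose the answers first and $C$ afterwards. Starting from $V_0=N_0=\{0\}$, we construct increasing finite-dimensional subspaces $V_n,N_n$ and vectors $e_n$ such that
$$V_n\perp N_n,\qquad e_n\perp V_n+N_n,\qquad\langle e_n,e_0\rangle=1.\tag{3.14}$$

Suppose that stage $n$ has been reached. The previous answers determine $g_n$. Put $U=(V_n+N_n)^\perp$, and let $\hat z$ minimize
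$$\tfrac12\langle B_nz,z\rangle+\tfrac12\|P_Uz\|^2-\langle g_n,z\rangle$$
over $N_n^\perp=V_n\oplus U$. Set $w=P_U\hat z$ and $\hat v=g_n-B_n\hat z$. The optimality condition gives
$$\hat z\in w+V_n,\qquad\hat v\in w+N_n.$$
Consequently,
$$\hat z\perp N_n,\qquad\hat v\perp V_n,\qquad\langle\hat z,\hat v\rangle=\|w\|^2,\qquad\langle e_n,\hat z\rangle=\langle e_n,\hat v\rangle=\langle e_n,w\rangle.$$

Choose unit vectors $f_\pm\in H_\pm$ orthogonal to $V_n$, $N_n$, $e_0$, $e_n$ and $w$. Put
$$h=\frac{\|w\|}{\sqrt2}\big(\theta_n^{-1}f_++\theta_nf_-\big),\qquad\text{so that}\qquad B_nh=\frac{\|w\|}{\sqrt2}\big(\theta_nf_++\theta_n^{-1}f_-\big).$$
Answer the query with $z_n=\hat z+h$, and write $\zeta_n=g_n-B_nz_n=\hat v-B_nh$. Then $z_n\perp N_n$, $\zeta_n\perp V_n$, and
$$\langle z_n,\zeta_n\rangle=\|w\|^2-\langle h,B_nh\rangle=0.$$
Hence $V_{n+1}=V_n+\mathbb Rz_n$ and $N_{n+1}=N_n+\mathbb R\zeta_n$ are orthogonal.

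Next define
$$e_{n+1}=e_n+t(f_+-f_-),\qquad t=\frac{\sqrt2\,\langle e_n,w\rangle}{\|w\|(\theta_n-\theta_n^{-1})},$$
with $t=0$ if $w=0$. This choice gives
$$t\langle f_+-f_-,h\rangle=-\langle e_n,w\rangle,\qquad t\langle f_+-f_-,B_nh\rangle=\langle e_n,w\rangle.$$
Thus $e_{n+1}$ is orthogonal to $z_n$ and $\zeta_n$, and (3.14) holds at stage $n+1$. Moreover,
$$\|e_{n+1}\|^2=\|e_n\|^2+2t^2\le\Big(1+\frac4{(\theta_n-\theta_n^{-1})^2}\Big)\|e_n\|^2=\Big(\frac{\sqrt{\kappa_n}+1}{\sqrt{\kappa_n}-1}\Big)^2\|e_n\|^2.$$

The hypotheses on $\kappa_n$ give $\Pi>0$, so $\|e_n\|\le1/\Pi$ for all $n$. Let $e$ be a weak cluster point of $\{e_n\}$. Then $\|e\|\le1/\Pi$, $\langle e,e_0\rangle=1$, and $e$ is orthogonal to every $V_n$ and $N_n$. Consider
$$C'=\overline{\textstyle\bigcup_nV_n},\qquad C''=C'\oplus\mathbb Re.$$
Both subspaces contain every $z_n$ and are orthogonal to every $\zeta_n$. By (3.13) and induction, the method receives the same answers and produces the same outputs for $C=C'$ and for $C=C''$.

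The two solutions differ by
$$P_{C''}e_0-P_{C'}e_0=e/\|e\|^2,$$
a vector of norm at least $\Pi$. For at least one of the two subspaces, therefore,
$$\limsup_{n\to\infty}\big|\langle x_n-x^*,e/\|e\|\rangle\big|\ge\Pi/2.$$
Both assertions follow. ∎

**Remark 3.7.** Corollary 3.5 permits condition numbers of order $n^2$. In infinite dimension, Theorem 3.6 rules out a guarantee at order $n^{2+\epsilon}$ for every $\epsilon>0$.

The correction (PC) can already fail at order $n^{1+\epsilon}$. Take $C=\{0\}\subset\mathbb R^2$, $x_0\ne0$ and $\kappa_n>1$. Let $K_n$ be the quadratic form with Hessian $\operatorname{diag}(\kappa_n,1)$ in an orthonormal basis in which $x_n$ is parallel to $(1,\sqrt{\kappa_n})$. The squared cosine of the angle between $x_n$ and $K_n'(x_n)$ is $4\kappa_n/(1+\kappa_n)^2$. So, for any $r_n$, (PC) gives
$$\|x_{n+1}\|=\frac{\kappa_n-1}{\kappa_n+1}\,\|x_n\|.$$
Its iterates stay away from the solution whenever $\sum\kappa_n^{-1}<\infty$.

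## References

[1] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *J. Nonlinear Convex Anal.* 6 (2005), 117–136.

[2] S. Takahashi and W. Takahashi, "Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces," *J. Math. Anal. Appl.* 331 (2007), 506–515.

[3] L.-C. Ceng and J.-C. Yao, "A hybrid iterative scheme for mixed equilibrium problems and fixed point problems," *J. Comput. Appl. Math.* 214 (2008), 186–201.

[4] Y. Yao, Y.-C. Liou and Y.-J. Wu, "An extragradient method for mixed equilibrium problems and fixed point problems," *Fixed Point Theory Appl.* 2009, Article ID 632819.

[5] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, 473–504.

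[6] P.-E. Maingé, "A hybrid extragradient-viscosity method for monotone operators and fixed point problems," *SIAM J. Control Optim.* 47 (2008), 1499–1515.

[7] K. Aoyama and F. Kohsaka, "Viscosity approximation process for a sequence of quasinonexpansive mappings," *Fixed Point Theory Appl.* 2014:17.

[8] A. Gibali, S. Reich and R. Zalas, "Outer approximation methods for solving variational inequalities in Hilbert space," arXiv:1702.00812.

[9] "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454.

[10] S. Reich and S. Sabach, "Two strong convergence theorems for a proximal method in reflexive Banach spaces," *Numer. Funct. Anal. Optim.* 31 (2010), 22–44.

[11] K. C. Kiwiel, "Proximal minimization methods with generalized Bregman functions," *SIAM J. Control Optim.* 35 (1997), 1142–1168.

[12] M. V. Solodov and B. F. Svaiter, "A hybrid projection-proximal point algorithm," *J. Convex Anal.* 6 (1999), 59–70.

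[13] P. Giselsson, "Nonlinear forward-backward splitting with projection correction," *SIAM J. Optim.* 31 (2021), 2199–2226.

[14] M. N. Bùi and P. L. Combettes, "Warped proximal iterations for monotone inclusions," *J. Math. Anal. Appl.* 491 (2020), 124315.

[15] J. Eckstein and B. F. Svaiter, "A family of projective splitting methods for the sum of two maximal monotone operators," *Math. Program.* 111 (2008), 173–199.

[16] R. E. Bruck, "A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space," *J. Math. Anal. Appl.* 48 (1974), 114–126.

[17] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[19] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA* 39 (1953), 42–47.
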